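# Worst-Case Accuracy of Virtual-Queue Burstiness Calibration for a Priority-Arbitrated NoC Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analytical models of Networks-on-Chip (NoCs) can account for bursts by replacing each source with a generalized geometric (GGeo) source, calibrated through the mean occupancy of a virtual queue. We determine how much latency this calibration can hide. We consider one priority-arbitrated link with single-cycle service, unlimited queues and load $1-\varepsilon$, shared by at most $N$ independent stationary sources. Calibration at the link rate alone gives no guarantee. If no source exceeds the mean occupancy of its GGeo model at any service rate, then the worst-case ratio of true to predicted average latency is $(1+o(1))\ln^2 M$ as $M=\min\{N,1/\varepsilon\}\to\infty$. An additional test on variances reduces the ratio to an absolute constant for every priority class.

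## I. Introduction

Latency models for priority-aware NoCs describe each traffic class by a few parameters. Mandal et al. [1] use a GGeo source with injection rate $\lambda$ and burst probability $p_b$. To obtain $p_b$, they run the trace of one source through a virtual queue and match its mean occupancy. The resulting estimates are accurate on their benchmarks. However, each source is measured in isolation, while latency arises from the interaction of many sources. This raises a question: *if no virtual queue finds any source burstier than its GGeo model, can the sources together be much worse than their models?*

This paper answers the question for the basic priority structure of [1] with single-cycle service and unlimited queues. There are at most $N$ mutually independent stationary sources with total load $1-\varepsilon$. Each source may have arbitrary correlations in time. With $M=\min\{N,1/\varepsilon\}$, the contributions are:

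- A proof that calibration at all service rates underestimates the average latency by a factor of at most $(1+o(1))\ln^2M$ as $M\to\infty$, and the latency of each class by a factor of $O(\ln^2(2M))$.
- Periodic sources that attain the factor $(1+o(1))\ln^2M$, so the leading constant is exact.
- A proof that adding a variance test gives a constant factor, although the variance test alone gives no guarantee.

## II. Related Work

Decomposition methods for priority-aware NoCs were developed for geometric traffic in [2] and for GGeo traffic in [1], the latter building on maximum entropy [3]. Takine [4] derives mean waiting times for discrete-time priority queues with a class of Markovian sources. These analyses take the source model as given. We study the error of substituting a model for a source.

The closest traffic descriptor is the normalized mean workload of Fendick and Whitt [5], a mean occupancy viewed as a function of the load. They connect it to the variance-time curve, and Whitt and You [6] build a network analyzer on this connection. Variances add exactly over independent sources, but converting between variance and occupancy is an approximation in those works. Our results bound the superposition directly from the occupancy curves.

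Rigorous superposition rules are available for deterministic burstiness curves [7] and stochastic burstiness bounds [8], [9]. They divide the spare capacity among the sources. For $N$ identical sources in our setting, this loses a factor of $N$, and we know of no better general bound. Stronger conclusions need more structure. Independent leaky-bucket regulated flows are asymptotically better than a marked Poisson input [10], and independent flows with one packet per period have small aggregate burstiness [11]. We assume only bounds on mean occupancy, and show that the analogous better-than-GGeo property fails by exactly a squared logarithm.

## III. Background and Overview

**Link model.** Class $j$ generates $a_j(t)\in\{0,1,2,\dots\}$ flits in cycle $t\in\mathbb Z$. The sequences $a_j$ are stationary and mutually independent, but need not be ergodic. Their means $\lambda_j>0$ sum to $\rho=1-\varepsilon<1$. After the arrivals of each cycle, the link serves one flit of the lowest-numbered nonempty class. Queues are unlimited.

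Let $q_m$ be the stationary occupancy of class $m$ at the end of a cycle, and let $Q_{\rm tot}=\sum_m q_m$. By Little's law, the mean latencies, including the service cycle, are
$$L_m=1+\mathbb Eq_m/\lambda_m,\qquad L=1+\mathbb EQ_{\rm tot}/\rho .$$

**Virtual queues.** For a source of rate $\lambda$, let $A(s,t]$ count its flits in cycles $s+1,\dots,t$, and put $X(s,t]=A(s,t]-\lambda(t-s)$. Its virtual queue with *slack* $\delta>0$ has occupancy
$$Q^\delta(t)=\sup_{u\ge0}\{X(t-u,t]-\delta u\}=\big(Q^\delta(t-1)+a(t)-\lambda-\delta\big)^+ . \tag{1}$$
We write $g(\delta)=\mathbb EQ^\delta(0)$. The total occupancy $Q_{\rm tot}$ is the virtual queue of the aggregate source with slack $\varepsilon$.

**GGeo reference.** A GGeo source with $p_b\in[0,1)$ has i.i.d. arrivals with $\mathbb P(a\ge k)=\lambda(1-p_b)p_b^{k-1}$ for $k\ge1$. Its variance per cycle is
$$b=\lambda C_a^2=\lambda\Big(\frac{2}{1-p_b}-\lambda-1\Big)\ge\lambda(1-\lambda).$$
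Let $\hat g$ be its occupancy curve. Squaring (1), as in Kingman's argument [12], gives $2\delta\hat g(\delta)=b+\delta^2-\mathbb EU^2$. Here the unused service $U\in[0,\lambda+\delta]$ has mean $\delta$. Hence
$$\frac b{2\delta}-\frac\lambda2\le\hat g(\delta)\le\frac b{2\delta}. \tag{2}$$
At service rate one, $U\in\{0,1\}$ and the lower bound is exact. The same holds for a sum of GGeo sources. Applying it to classes $1,\dots,m$ and taking differences gives the GGeo latencies, in the notation of Table I:
$$\hat L_m=\frac12+\frac{b_m}{2\lambda_m\varepsilon_m}+\frac{B_{m-1}}{2\varepsilon_m\varepsilon_{m-1}},\qquad \hat L=\frac12+\frac B{2\rho\varepsilon}. \tag{3}$$
These values are exact, so comparing with them isolates the error of calibration.

*Table I. Notation.*

| Symbol | Meaning |
|---|---|
| $b_j$ | Variance per cycle of the GGeo model of class $j$ |
| $B_m$, $B$ | $\sum_{j\le m}b_j$, and the sum over all classes |
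| $\varepsilon_m$ | $1-\sum_{j\le m}\lambda_j$ |
| $M$ | $\min\{N,1/\varepsilon\}$ |
| $\lVert V\rVert_p$ | $(\mathbb E\lvert V\rvert^p)^{1/p}$ |
| $C$ | An absolute constant that may change between uses |

**Calibration tests.** Each class is assigned a GGeo model of the same rate. The class passes

- the *link-rate test* if $g(1-\lambda)=\hat g(1-\lambda)$, which is the stationary form of the procedure in [1];
- the *sweep test* if $g(\delta)\le\hat g(\delta)$ for all $\delta>0$;
- the *variance test* if $\operatorname{Var}A(0,t]\le bt$ for all $t\ge1$.

**Main results.** Let $\Gamma(N,\varepsilon)$ be the supremum of $L/\hat L$ over systems with load $1-\varepsilon$ and at most $N$ classes, all of which pass the sweep test.

**Theorem 1.** *In the link model above:*

*(a) $\Gamma(N,\varepsilon)=(1+o(1))\ln^2M$ as $M\to\infty$. The lower bound holds even if all classes have the same prescribed $p_b\in[0,1)$.*

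*(b) If all classes pass the sweep test, then $L_m\le C\ln^2(2M)\,\hat L_m$ for every class $m$.*

**Theorem 2.** *In the same model, if all classes pass both the sweep test and the variance test, then $L_m\le C\hat L_m$ for every class $m$.*

Section IV proves the upper bounds of Theorem 1, and Section V proves the lower bound. Theorem 2 is proved in Appendix B.

## IV. Systematic Derivation of the Upper Bounds

We split each source into layers, one for each slack. Each layer is a sawtooth whose variance is controlled by the occupancy curve. We then superpose the sources and use the monotonicity of the sawtooth drops to obtain the exact constant.

### A. Decomposition of a single source

The first lemma converts a mean into a variance.

**Lemma 1.** *Let $V,V'\ge0$ be integrable and identically distributed, with $V'-V\le h$ for a constant $h\ge0$. Then $\mathbb E(V'-V)^2\le2h\,\mathbb EV$.*

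*Proof.* For bounded variables, $\mathbb E(V'-V)^2=2\mathbb E[V'(V'-V)]\le2h\,\mathbb EV$. In general, truncate both variables at a common level and apply Fatou's lemma. ∎

**Lemma 2.** *Suppose $g(\delta)\le b/(2\delta)$ for all $\delta>0$. For $0<\alpha\le\eta$, put*
$$D=Q^\alpha-Q^\eta,\qquad \mu=\min\{\eta,\max(\alpha,\lambda)\},\qquad K=\ln(\mu/\alpha).$$
*Then, for all $t\ge0$:*

1. *$D(t)-D(0)\le\eta t$.*
2. *$\|D(t)-D(0)\|_2\le(K+2)\sqrt{bt}$.*
3. *$D(t)-D(0)=R(t)-J(t)$, where $R$ and $J$ are functions of the source, $J$ is nondecreasing, $J(0)=0$, and $\|R(t)\|_2\le2\sqrt{(K+2)bt}$.*

*Proof.* Let $\tau^\delta(t)$ be the smallest maximizer in (1). It exists because $Q^{\delta/2}(t)<\infty$. It is the age of the current busy period: it equals $0$ if $Q^\delta(t)=0$, and $\tau^\delta(t-1)+1$ otherwise.

The convex function $\delta\mapsto Q^\delta(t)$ has derivative $-\tau^\delta(t)$ almost everywhere. Thus $D(t)=\int_\alpha^\eta\tau^\delta(t)\,d\delta$, which proves part 1. Integration by parts gives
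$$\int_\alpha^\mu2\delta\,\mathbb E\tau^\delta\,d\delta=2\alpha g(\alpha)-2\mu g(\mu)+2\int_\alpha^\mu g(\delta)\,d\delta\le b(K+1). \tag{4}$$

Write $D=\int_\alpha^\mu\tau^\delta d\delta+F$, where $F=Q^\mu-Q^\eta$. Minkowski's inequality, Lemma 1, the Cauchy–Schwarz inequality and (4) give
$$\Big\|\int_\alpha^\mu\big(\tau^\delta(t)-\tau^\delta(0)\big)d\delta\Big\|_2\le\int_\alpha^\mu\sqrt{2t\,\mathbb E\tau^\delta}\,d\delta\le\sqrt{K(K+1)bt}. \tag{5}$$

The process $F$ vanishes unless $\mu<\eta$, in which case $\mu\ge\lambda$. If $Q^\eta(t)>0$, then (1) gives $F(t)\ge F(t-1)$. If $Q^\eta(t)=0$, then $F(t)\ge Q^\mu(t-1)-\lambda-\mu\ge F(t-1)-2\mu$. Hence $F(0)-F(t)\le2\mu t$. Since $\mathbb EF\le b/(2\mu)$, Lemma 1 yields
$$\|F(t)-F(0)\|_2\le\sqrt{2bt}. \tag{6}$$
Part 2 follows from (5) and (6).

For part 3, let $I^\delta(t)$ indicate that $Q^\delta(s)=0$ for some $1\le s\le t$. Then
$$\tau^\delta(t)-\tau^\delta(0)=f(\delta)-\tau^\delta(0)I^\delta(t),\qquad f(\delta)=\min\{\tau^\delta(t),t\}.$$
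Take $J(t)=\int_\alpha^\mu\tau^\delta(0)I^\delta(t)\,d\delta$ and $R(t)=\int_\alpha^\mu f(\delta)\,d\delta+F(t)-F(0)$. We have
$$\Big(\int_\alpha^\mu f\Big)^2=2\int_\alpha^\mu f(\delta)\int_\alpha^\delta f(\delta')\,d\delta'\,d\delta\le t\int_\alpha^\mu2\delta\,\tau^\delta(t)\,d\delta .$$
By (4) and (6), $\|R(t)\|_2\le(\sqrt{K+1}+\sqrt2)\sqrt{bt}$, which proves part 3. ∎

### B. Superposition of independent sources

Assume that all classes pass the sweep test, so that Lemma 2 applies by (2). Set
$$\gamma=\frac1{200+\ln M},\quad\eta=\gamma\varepsilon,\quad\varepsilon'=\varepsilon-\eta,\quad\kappa=2+\ln\frac M\gamma,\quad v=\kappa^2B .$$
For class $j$, choose $\alpha_j=\eta/N$ if $N\le1/\varepsilon$, and $\alpha_j=\eta\lambda_j$ otherwise. In the first case $K_j\le\ln N$, and in the second $K_j\le\ln(1/\eta)$. In both cases $K_j+2\le\kappa$ and $\sum_j\alpha_j\le\eta$. Define
$$S(s,t]=\sum_j\big(D_j(t)-D_j(s)\big),\qquad Y(t)=\sup_{u\ge0}\{S(t-u,t]-\varepsilon'u\}.$$
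By (1),
$$X_j(-u,0]\le Q_j^{\alpha_j}(0)-Q_j^{\alpha_j}(-u)+\alpha_ju\le D_j(0)-D_j(-u)+Q_j^\eta(0)+\alpha_ju .$$
Summing over $j$, subtracting $\varepsilon u$ and maximizing over $u$ gives
$$\mathbb EQ_{\rm tot}\le\frac B{2\gamma\varepsilon}+\mathbb EY(0). \tag{7}$$

We use the following form of Bennett's inequality [13]. If independent centered variables are each at most $h$ and have total variance at most $w$, then their sum is at least $y>0$ with probability at most $(ew/(hy))^{y/h}$. With $h=y/4$, parts 1 and 2 of Lemma 2 give
$$\mathbb P\big(S(0,t]\ge y\big)\le C\,(vt/y^2)^4\qquad\text{for }t\ge1,\ y\ge8\eta t. \tag{8}$$
Standard dyadic chaining, given in Appendix A, turns (8) into bounds on maxima.

**Lemma 3.** *Let $S(s,t]$ be the interval sums of a stationary sequence satisfying (8), and let $Z_\ell=\max_{0\le u\le\ell}S(-u,0]$. Then, for $\theta\ge80\eta$,*
$$\|Z_\ell\|_4\le C(\sqrt{v\ell}+\eta\ell),\qquad\Big\|\sup_{u\ge0}\{S(-u,0]-\theta u\}\Big\|_2\le Cv/\theta .$$

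Together with (7), this gives $\mathbb EQ_{\rm tot}\le C\ln^2(2M)B/\varepsilon$. The argument used only $\rho\le1$, and never the relation $\rho=1-\varepsilon$. It therefore applies to any set $\mathcal I$ of classes and any slack $s\in[\varepsilon/4,1)$. Since $\min\{N,1/s\}\le4M$, the occupancy curve of the aggregate of $\mathcal I$ satisfies
$$g_{\mathcal I}(s)\le\frac\Lambda s\sum_{j\in\mathcal I}b_j,\qquad\Lambda=C\ln^2(2M)\ge1. \tag{9}$$

### C. The exact leading constant

The increments of $S$ are correlated in time, so Kingman's argument does not apply directly. However, the main part of $S$ consists of the monotone processes $J_j$. The next lemma replaces them by processes with independent increments. It uses the directional convexity of queue occupancy [14] and the comparison of mutually exclusive with independent variables [15]. We prove the forms we need.

For $x\in\mathbb R^n$ and $d>0$, let
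$$\phi_k(x)=\max_{0\le i\le k}\sum_{i<l\le k}(x_l-d),\qquad\Phi=\phi_0+\dots+\phi_{n-1}.$$

**Lemma 4.** *Let $G_j$ be finitely many independent, square-integrable random vectors in $[0,\infty)^n$, with coordinate sums $|G_j|$. For $\xi=\sum_j(\mathbb EG_j-G_j)$,*
$$\mathbb E\Phi(\xi)\le\frac{\sum_j\mathbb E|G_j|^2+nd^2}{2d}.$$

*Proof.* The function $\Phi$ is convex and Lipschitz. With $e_l$ denoting the unit vectors, we claim that
$$\Phi(z)-\Phi(z-y)\le\sum_l\big[\Phi(z)-\Phi(z-y_le_l)\big]\qquad(z\in\mathbb R^n,\ y\in[0,\infty)^n). \tag{10}$$
It suffices to prove this for $\phi_k(z)=\max_iw_i$, where $w_i=\sum_{i<l\le k}(z_l-d)$. Lowering coordinate $l\le k$ by $y_l$ lowers exactly the $w_i$ with $i<l$. It therefore reduces $\phi_k$ by $\min\{y_l,\Delta_l^+\}$, where
$$\Delta_l=\max_{i<l}w_i-\max_{i\ge l}w_i .$$
Lowering another coordinate $l'\le k$ beforehand cannot increase $\Delta_l$. If $l'<l$, only the first maximum can fall. If $l'>l$, the first falls by $y_{l'}$ and the second by at most $y_{l'}$. Lowering the coordinates one at a time proves (10).

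Given $G=G_j$, set $G'=|G|e_l$ with conditional probability $G(l)/|G|$, and set $G'=0$ if $G=0$. Let $G''$ have independent coordinates with the same marginals as $G'$. For every $z$,
$$\mathbb E\Phi(z-G)\le\mathbb E\Phi(z-G')\le\mathbb E\Phi(z-G'').$$
The first step is Jensen's inequality, since $\mathbb E[G'\mid G]=G$. For the second, (10) is an equality at $y=G'$, and the expectation of its right side depends only on the marginals. Moreover, $\mathbb EG''=\mathbb EG$ and $\sum_l\operatorname{Var}G''(l)\le\mathbb E|G|^2$.

After replacing the $G_j$ one by one, we may assume that $\xi$ has independent centered coordinates with total variance at most $\sum_j\mathbb E|G_j|^2$. Since $\phi_0=0$ and $\phi_k=(\phi_{k-1}+\xi_k-d)^+$,
$$\mathbb E\phi_k^2\le\mathbb E\phi_{k-1}^2-2d\,\mathbb E\phi_{k-1}+\operatorname{Var}\xi_k+d^2 .$$
Summing over $k=1,\dots,n$ proves the lemma. ∎

**Choosing a time grid.** Let $M\ge2$, so that $B\ge\sum_j\lambda_j(1-\lambda_j)\ge\rho\varepsilon\ge\varepsilon^2$. Put $x_*=v/\varepsilon'$ and $T_*=v/\varepsilon'^2\ge\kappa^2$. Choose
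$$r=\lfloor\kappa^{1/12}\rfloor,\qquad n=r^8,\qquad\ell=\lceil T_*/r^6\rceil,\qquad T=n\ell\in[r^2T_*,\,2r^2T_*].$$
In Lemma 4, take $G_j(l)=J_j(l\ell)-J_j((l-1)\ell)$ and $d=\varepsilon'\ell$. Let $\bar R=\sum_j(R_j-\mathbb ER_j)$. Stationarity gives $\mathbb ER_j=\mathbb EJ_j$, so
$$S(i\ell,k\ell]=\sum_{i<l\le k}\xi_l+\bar R(k\ell)-\bar R(i\ell).$$

Let $Z^*=\max_{1\le i\le n}\max_{0\le u\le\ell}S(i\ell-u,i\ell]$, and define $Y'$ like $Y$ but with slack $\varepsilon'/2$. For $0\le k<n$,
$$Y(k\ell)\le\phi_k(\xi)+Z^*+2\max_{0\le i\le n}|\bar R(i\ell)|+\big(Y'(k\ell)-\varepsilon'k\ell/2\big)^+ . \tag{11}$$
Indeed, the last term covers all intervals $(s,k\ell]$ with $s<0$. For $s\ge0$, round $s$ up to the grid and use the first three terms.

**Bounding the four terms.** We take expectations in (11) and average over $k$. The left side becomes $\mathbb EY(0)$.

- By Lemma 2, $\|J_j(T)\|_2\le(\kappa+2\sqrt\kappa)\sqrt{b_jT}$. Lemma 4 then bounds the first term by $\frac12(1+2/\sqrt\kappa)^2x_*+x_*/r^6$.
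- By Lemma 3, $\mathbb EZ^*\le n^{1/4}\|Z_\ell\|_4\le Cr^2\cdot x_*/r^3$.
- By independence and Lemma 2, $\operatorname{Var}\bar R(i\ell)\le4\kappa BT$. The third term is thus at most $4\sqrt{n\kappa BT}\le Cr^5x_*/\sqrt\kappa\le Cx_*/r$.
- By Lemma 3, $\|Y'\|_2\le Cx_*$. The last term has mean at most $Cx_*$ for $k<n/r$. For $k\ge n/r$, its mean is at most $\mathbb EY'^2/(2\varepsilon'k\ell)\le Cx_*/r$. Its average is therefore at most $Cx_*/r$.

Hence $\mathbb EY(0)\le(\frac12+C/r)x_*$. As $M\to\infty$, we have $r\to\infty$, $\kappa\sim\ln M$, $\varepsilon'\sim\varepsilon$ and $1/\gamma=o(\ln^2M)$. Now (7) gives
$$\mathbb EQ_{\rm tot}\le(1+o(1))\ln^2M\cdot\frac B{2\varepsilon}.$$
Comparison with (3) proves the upper bound in Theorem 1(a).

### D. Latency of individual priority classes

We show that (9) implies $\mathbb Eq_m\le64\Lambda\lambda_m\hat L_m$. Since $\hat L_m\ge1/2$, this proves Theorem 1(b).

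**Classes with $\lambda_m\ge\varepsilon_m$.** Here $\varepsilon_{m-1}\le2\lambda_m$, so (3) gives $\lambda_m\hat L_m\ge B_m/(4\varepsilon_m)$. By (9), $\mathbb Eq_m\le\mathbb E(q_1+\dots+q_m)\le\Lambda B_m/\varepsilon_m$, as required.

**Classes with $\lambda_m<\varepsilon_m$.** Put $s=\varepsilon_m/4$. Let $Q_{\rm hi}$ and $Q_{\rm lo}$ be the virtual occupancies at time $0$, with slack $s$, of the aggregate of classes $1,\dots,m-1$ and of class $m$. Let $\tau$ be the age of the joint busy period of classes $1,\dots,m$. Then
$$4s\tau\le\sum_{j\le m}X_j(-\tau,0]\le Q_{\rm hi}+Q_{\rm lo}+2s\tau,$$
so $\tau\le\max(Q_{\rm hi},Q_{\rm lo})/s$. Queue $m$ was empty at time $-\tau$. Therefore
$$q_m\le A_m(-\lfloor Q_{\rm hi}/s\rfloor,0]+A_m(-\lfloor Q_{\rm lo}/s\rfloor,0].$$
By independence, the first term has mean at most $\lambda_m\mathbb EQ_{\rm hi}/s$. By (1), the second is at most $Q_{\rm lo}+(\lambda_m+s)Q_{\rm lo}/s\le6Q_{\rm lo}$. Hence
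$$\mathbb Eq_m\le\frac{16\Lambda\lambda_mB_{m-1}}{\varepsilon_m^2}+\frac{12b_m}{\varepsilon_m}.$$
Since $\varepsilon_{m-1}\le2\varepsilon_m$, comparison with (3) completes the proof. ∎

## V. Evaluation with Worst-Case Traffic

### A. Traffic that passes the sweep test

The extremal source accelerates hyperbolically and then slows down briefly. Each virtual queue sees only the part of the acceleration that exceeds its service rate. The slowdown, in contrast, repays the excess accumulated over all time scales at once. The logarithmic cumulative profile is borrowed from the classical examples of unbounded functions in critical Sobolev spaces.

**Construction.** Fix $p_b$. Take $n=\lfloor M\rfloor$ classes of rate $\lambda=\rho/n$, with GGeo variance $b$. Put $K=\ln n$ and
$$T=\frac{nbK^2}{\varepsilon^2},\quad\ell=\Big\lceil\frac TK\Big\rceil,\quad P=\Big\lceil\frac{nT}{K^4}\Big\rceil,\quad h=\sqrt{(1-1/K)\,bP},\quad H=\sum_{u=\ell+1}^P\frac hu .$$
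All limits below are taken along an arbitrary sequence with $M\to\infty$. Since $\varepsilon\le1/n$, we eventually have $nb\ge1/2$ and $\varepsilon T\ge nK^2/2$. Also $P/\ell\sim n/K^3$, which gives
$$H\sim hK\sim\varepsilon T/K^2,\qquad H/\ell=O(\lambda/K),\qquad h/\ell=O(\lambda/K^2). \tag{12}$$

Each source has a counter $u$ that runs through $P,P-1,\dots,1$ repeatedly, with a uniform random phase. In each cycle it produces an amount of fluid equal to
$$\lambda+h/u\quad\text{if }u>\ell,\qquad\qquad\lambda-H/\ell\quad\text{if }u\le\ell .$$
By (12), these amounts lie in $(0,1)$ for large $n$. Their mean is $\lambda$. A flit is emitted whenever the cumulative fluid, shifted by a uniform offset in $[0,1)$, crosses an integer. All phases and offsets are independent. The sources are stationary, and flit and fluid counts differ by less than one on every interval.

**Checking the sweep test.** The centered cumulative fluid is smallest at the end of a period, so every fluid virtual queue is empty there. After the cycle with counter $u$, its occupancy is at most $\sum_{w=u}^P(h/w-\delta)^+$. Averaging over $u$ and allowing for rounding gives
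$$g(\delta)\le1+\frac1P\sum_{w\ge1}(h-\delta w)^+\le1+\frac{h^2}{2\delta P}=1+\Big(1-\frac1K\Big)\frac b{2\delta}.$$
For $\delta\le b/(3K)$, this is at most $b/(2\delta)-1/2$, and hence at most $\hat g(\delta)$ by (2).

For $\delta>b/(3K)$, the service rate $c=\lambda+\delta$ exceeds $\lambda(1+\frac{1-\lambda}{3K})$. The peak fluid rate is $\lambda'=\lambda(1+O(K^{-2}))$. Consecutive flits are more than $1/\lambda'-1$ cycles apart, and this exceeds $1/c$ for large $n$. Each flit is therefore cleared before the next arrives, so $g(\delta)=\lambda\sum_{k\ge1}(1-kc)^+$. No integer source of rate $\lambda$ has a smaller mean occupancy, because a flit receives at most $kc$ service in its first $k$ cycles. Thus $g(\delta)\le\hat g(\delta)$ in this range too.

**Occupancy of the shared link.** Fix $s>0$ and let $t=\lfloor sT\rfloor$. For large $n$ we have $t+\ell<P$. Let $I_j(t)$ indicate that a period of source $j$ ends in $(-t,0]$, and write
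$$X_j(-t,0]=-HI_j(t)+E_j(t).$$
The error $E_j(t)$ has three parts:

- The contribution of cycles with $u>\ell$ has second moment at most $(t^2h^2/P)\sum_{u>\ell}u^{-2}\le t^2h^2/(\ell P)$.
- An endpoint of the interval cuts a slowdown with probability at most $2\ell/P$. The resulting error is at most $H$.
- The rounding error is at most one.

By (12), $\sum_j\operatorname{Var}E_j(t)=O(\varepsilon^2T^2/K+n)=o(\varepsilon^2T^2)$. Since each $X_j$ is centered,
$$\frac1{\varepsilon T}\sum_jX_j(-t,0]=-\frac{1+o(1)}{K^2}\sum_j\big(I_j(t)-\mathbb EI_j(t)\big)+o_{\mathbb P}(1).$$

Now fix $0=s_0<s_1<\dots<s_k$. The numbers of period ends in the corresponding disjoint intervals are multinomial. Their cell probabilities tend to zero, and their means are asymptotic to $(s_i-s_{i-1})K^4\to\infty$. By the central limit theorem, the left side above converges jointly at $s_1,\dots,s_k$ to a standard Brownian motion $W$. Fatou's lemma and (1) give
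$$\liminf\frac{\mathbb EQ_{\rm tot}}{\varepsilon T}\ge\mathbb E\max_{0\le i\le k}\{W(s_i)-s_i\}.$$
As the grid is refined and extended, the right side increases to $\mathbb E\sup_{s\ge0}\{W(s)-s\}=1/2$. Hence
$$\mathbb EQ_{\rm tot}\ge(1-o(1))\frac{\varepsilon T}2=(1-o(1))\ln^2M\cdot\frac B{2\varepsilon}.$$
Since $B/\varepsilon\to\infty$, the additive constant in (3) is negligible. This completes the proof of Theorem 1. ∎

### B. Traffic that passes the other tests

**Link-rate test.** Take two sources with independent uniform phases. Each alternates between $w$ cycles with one flit and $3w$ silent cycles, where $w$ is even. At service rate one their virtual queues are always empty, so both pass the test with $p_b=0$. With probability at least $1/64$, both were active throughout the last $w/2$ cycles. Thus $\mathbb EQ_{\rm tot}\ge w/128$, while $\hat L$ does not depend on $w$.

**Variance test.** A single source chooses $w=2^k$ once, with probability $2^{-k}$ for $k\ge1$. It then alternates between $w$ cycles with two flits and $3w$ silent cycles, with uniform phase. Since $|X(0,t]|\le\frac32\min(t,w)$,
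$$\operatorname{Var}A(0,t]\le\tfrac94\sum_{k\ge1}2^{-k}\min(t,2^k)^2\le9t .$$
It passes the test with $\lambda=1/2$ and $p_b=0.9$, for which $b=9.25$. Its mean occupancy given $w$ is $w/4$, so $L=\infty$.

*Table II. Worst-case ratio $L/\hat L$ in the link model of Section III.*

| Tests passed by every class | Worst-case ratio |
|---|---|
| Link-rate | Unbounded, already for two classes |
| Variance | Infinite, already for one class |
| Sweep | $(1+o(1))\ln^2M$ as $M\to\infty$ |
| Sweep and variance | $\Theta(1)$ |

## VI. Conclusion

For independent stationary sources on one single-cycle priority link, virtual queues at all service rates bound the average latency from above to within a factor asymptotic to $\ln^2\min\{N,1/\varepsilon\}$. This factor cannot be improved. It stays bounded when either the load or the number of classes is fixed, and a variance test makes it an absolute constant.

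These are worst-case statements, so they do not conflict with the benchmark accuracy reported in [1]. We have not optimized the constants or the $o(1)$ term. The partial-contention structures of [1] are not covered.

## Appendix A

**Proof of Lemma 3.** For $\ell<1$ we have $Z_\ell=0$. Otherwise let $2^p\le\ell<2^{p+1}$. Each interval $(-u,0]$ with $u\le\ell$ is a disjoint union of dyadic blocks, with at most one block of each length $2^{p-i}$, $0\le i\le p$. At level $i$ there are at most $2^{i+1}$ possible blocks.

The thresholds $y_i=\frac x5(\frac45)^i$ sum to at most $x$. If $Z_\ell>x$, then some block at some level $i$ has sum at least $y_i$. For $x\ge40\eta\ell$, inequality (8) applies to every block and gives
$$\mathbb P(Z_\ell>x)\le C\Big(\frac{v\ell}{x^2}\Big)^4\sum_{i\ge0}2^i\Big(\frac{25}{32}\Big)^{4i}\le C\Big(\frac{v\ell}{x^2}\Big)^4, \tag{13}$$
because $2(25/32)^4<1$. Integrating this tail proves the first bound.

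Next suppose $S(-u,0]>x+\theta u$ for some $u$, where $x>0$. Choose $k\ge0$ with $2^kx\le x+\theta u<2^{k+1}x$. Then $Z_\ell>2^kx$ for $\ell=2^{k+1}x/\theta$. Since $\theta\ge80\eta$, inequality (13) applies. Summing over $k$ gives
$$\mathbb P\Big(\sup_u\{S(-u,0]-\theta u\}>x\Big)\le C\Big(\frac v{\theta x}\Big)^4 ,$$
which proves the second bound. ∎

## Appendix B

**Proof of Theorem 2.** By Section IV-D, it suffices to prove (9) with $\Lambda=C$. Fix a set of classes, let $B$ now denote the sum of their $b_j$, and fix a slack $\theta$. Put $\eta=\theta/80$ and
$$V_j(s,t]=X_j(s,t]-Q_j^\eta(t)+Q_j^\eta(s),\qquad S=\sum_jV_j .$$
Each $V_j(s,t]$ is centered and, by (1), at most $\eta(t-s)$. The aggregate virtual queue with slack $\theta$ is at most
$$\sum_jQ_j^\eta(0)+\sup_{u\ge0}\{S(-u,0]-\theta u\}. \tag{14}$$
The first term has mean at most $40B/\theta$.

For the second term, fix $t\ge1$ and $y\ge8\eta t$, and put $\chi=3+\ln(y/(\eta t))$. Apply Lemma 2 with the two slacks $\eta$ and $y/t$. Together with the variance test, it gives $V_j(0,t]=V_j'+V_j''$, where
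$$V_j''=Q_j^{y/t}(0)-Q_j^{y/t}(t),\qquad\mathbb E|V_j''|\le b_jt/y,\qquad\|V_j'\|_2\le\chi\sqrt{b_jt}.$$
The truncated variable $\tilde V_j=\max\{V_j(0,t],-y\}$ satisfies $|\tilde V_j|\le|V_j'|+\min(|V_j''|,y)$. Hence $\mathbb E\tilde V_j^2\le3\chi^2b_jt$. Moreover,
$$0\le\mathbb E\tilde V_j=\mathbb E\big(-V_j(0,t]-y\big)^+\le\frac{\mathbb E(V_j')^2}{4y}+\mathbb E|V_j''|\le\frac{\chi^2b_jt}y .$$

If $\chi^2Bt\le y^2/2$, then $S(0,t]\ge y$ implies $\sum_j(\tilde V_j-\mathbb E\tilde V_j)\ge y/2$. Each summand is at most $\eta t\le y/8$, so Bennett's inequality gives
$$\mathbb P\big(S(0,t]\ge y\big)\le\big(48e\chi^2Bt/y^2\big)^4 .$$
If $\chi^2Bt>y^2/2$, this bound holds trivially. We have thus obtained (8) with $v=B$ and an extra factor $\chi^8$.

The proof of the second bound of Lemma 3 uses (13) only at the threshold $\theta\ell/2=40\eta\ell$. A block at level $i$ has length $t>\ell2^{-i-1}$. At this threshold $y_i/(\eta t)\le16(8/5)^i$, and so $\chi\le C(1+i)$. The series in (13) still converges when its terms are multiplied by $(1+i)^8$. The second term of (14) therefore has mean at most $CB/\theta$. ∎
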